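# A SHORT PROOF OF THE PAG-CBO GUARANTEES: CERTIFICATION BY BESSEL'S INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PAG-CBO certifies a near-optimal intervention by intersecting observational causal bounds with kernel-regression confidence bands. The substantial step in its analysis is to show that the kernel bands hold for all actions and all rounds under adaptive sampling. We give a short proof of this step and deduce the certificate theorem and the localized regret theorem, with their original assumptions and constants. One application of Bessel's inequality bounds the regression error at every action in terms of a single scalar sum. Convexity of the square, Hoeffding's lemma, and Ville's inequality then control that sum. The proof needs no Gaussian integral, covariance operator, inverse-update formula, or separate treatment of bias and noise. It also yields a smaller confidence coefficient.

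## 1 INTRODUCTION

Causal Bayesian optimization draws on observational data to save experiments (Aglietti et al., 2020). When the causal structure is known only up to a partial ancestral graph (PAG), those data may bound an intervention's mean response without determining it. The PAG-CBO method of Anonymous (2027) narrows such bounds by experiment. Its main guarantee, Theorem 2 of that paper, says that a computable gap dominates the regret of the recommended action at every round. Its Theorem 3 bounds simple regret by the information gain of the actions that survive observational pruning.

Both results follow quickly from an anytime confidence band for kernel ridge regression, so a self-contained proof must establish that band. Anonymous (2027) uses the self-normalized argument underlying Chowdhury & Gopalan (2017). This argument has been simplified by Whitehouse et al. (2023), and the shortest version we know is due to Maran & Szepesvári (2026, Lemma C.2). These proofs control a Hilbert-space noise sum by Gaussian integration and then convert the result into a pointwise band.

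Another approach compares the true regression function with an online forecaster (Abbasi-Yadkori et al., 2012; Rakhlin & Sridharan, 2017; Clerico et al., 2025; Chen et al., 2026). It requires a regret bound for the forecaster and, again, a conversion to a pointwise band. We adopt this comparison and show that both tasks reduce to one orthogonalization and one line of convexity. Appendix A compares the proofs and attributes their ingredients.

This note makes three contributions. **(i)** We obtain all the linear algebra behind both theorems from a single Gram–Schmidt computation. **(ii)** We show that shrinking the ridge prediction toward the midpoint of the outcome range gives the required constant without a mixture. **(iii)** We deduce both guarantees in full, importing from probability only the scalar inequalities of Hoeffding and Ville.

## 2 PROBLEM SETUP

The model, assumptions, and algorithm are those of Anonymous (2027). A structural causal model $M^\star$ has outcome $Y$ and observational distribution $p^\star$. The learner is given a PAG $\mathcal G$.

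**Assumption 1** (Correct PAG and positivity). *The class represented by $\mathcal G$ contains the maximal ancestral graph of $M^\star$. Selection bias is absent, and $p^\star$ meets the positivity requirements of the causal bounds in use.*

**Assumption 2** (Bounded outcome). *With or without intervention, $Y\in[0,1]$.*

**Interventions and objective.** An action $a=(\mathbb S,\boldsymbol x)\in\mathbb A_0$ has response $f(a)=\mathbb E_{M^\star}[Y\mid \mathrm{do}(X_{\mathbb S}=\boldsymbol x)]$. Structural pruning retains a set $\mathbb A\subseteq\mathbb A_0$ that is assumed to satisfy
$$\min_{a\in\mathbb A}f(a)=\min_{a\in\mathbb A_0}f(a).\tag{1}$$
Fix a minimizer $a^\star\in\mathbb A$. As in the source, all minima below are assumed to be attained.

Let $\underline f(a)$ and $\overline f(a)$ be the infimum and supremum of the response over models compatible with $\mathcal G$, $p^\star$, and Assumption 2. The true model is one of these, so $\underline f\le f\le\overline f$. This is our only use of Assumption 1.

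**Observational and interventional data.** The learner starts with an observational sample. In round $t$ it chooses an action $a_t$ and a batch size $m_t\ge1$, and then receives $m_t$ conditionally independent outcomes under that intervention. Put $N_t=m_1+\dots+m_t$.

List the individual outcomes as $z_1,z_2,\dots$ and their actions as $\bar a_1,\bar a_2,\dots$. Let $\mathcal F_{i-1}$ contain everything determined just before $z_i$ is drawn, including the observational sample and $\bar a_i$. Then
$$z_i\in[0,1],\qquad \mathbb E[z_i\mid\mathcal F_{i-1}]=f(\bar a_i).\tag{2}$$
A run that stops is extended, for the analysis only, by further queries.

## 3 CONFIDENCE BANDS, CERTIFICATION, AND LOCALIZATION

### 3.1 Observational and interventional bands

Fix $\delta_O,\delta_I\in(0,1)$ and $\lambda>0$.

**Assumption 3** (Observational coverage). *The observational sample yields functions $L^O,U^O$ such that, with probability at least $1-\delta_O$, we have $L^O\le\underline f\le\overline f\le U^O$ throughout $\mathbb A$.*

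**Assumption 4** (Kernel regularity). *For each retained target $\mathbb S$, a kernel $\kappa_{\mathbb S}$ with $\kappa_{\mathbb S}(\boldsymbol x,\boldsymbol x)\le1$ and a bound $B_{\mathbb S}$ are fixed before experimentation. The function $f(\mathbb S,\cdot)$ has norm at most $B_{\mathbb S}$ in the corresponding reproducing-kernel Hilbert space.*

Let $\kappa$ be the block-diagonal kernel with these blocks, and let $\mathcal H$ be its Hilbert space. Then $\kappa(a,a)\le1$ and $\|f\|_{\mathcal H}\le B:=(\sum_{\mathbb S}B_{\mathbb S}^2)^{1/2}$. Write $K_n=(\kappa(\bar a_i,\bar a_j))_{i,j\le n}$ and $k_n(a)=(\kappa(\bar a_i,a))_{i\le n}$, and set
$$\mu_n(a)=k_n(a)^\top(K_n+\lambda I)^{-1}z_{1:n},\qquad \sigma_n^2(a)=\kappa(a,a)-k_n(a)^\top(K_n+\lambda I)^{-1}k_n(a),\tag{3}$$
$$\widehat\gamma_n=\tfrac12\ln\det(I+\lambda^{-1}K_n),\qquad \beta_{n+1}=\left(B+\sqrt{\frac{\widehat\gamma_n+1+\ln(1/\delta_I)}{2\lambda}}\right)^2.\tag{4}$$
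In particular, $\mu_0=0$, $\sigma_0^2(a)=\kappa(a,a)$, and $\widehat\gamma_0=0$. Equation 4 is the source's coefficient with its value $R=1/2$ substituted.

The algorithm starts from $L_0=L^O$ and $U_0=U^O$. For $t\ge1$ it uses
$$L_t=\max\{L^O,\ \mu_{N_t}-\sqrt{\beta_{N_t+1}}\,\sigma_{N_t}\},\qquad U_t=\min\{U^O,\ \mu_{N_t}+\sqrt{\beta_{N_t+1}}\,\sigma_{N_t}\}.\tag{5}$$
An empty interval is replaced by the observational one, and no certificate is issued in that round. The recommendation and certificate gap are
$$\widehat a_t\in\arg\min_{a\in\mathbb A}U_t(a),\qquad \widetilde R_t=U_t(\widehat a_t)-\inf_{a\in\mathbb A}L_t(a).$$

### 3.2 Coverage from Bessel's inequality

Define
$$d_i=1+\lambda^{-1}\sigma_{i-1}^2(\bar a_i),\qquad s_i=1-1/d_i\in[0,1).$$
The first statement is deterministic.

**Lemma 1** (Orthogonalization). *Under Assumption 4, for every data sequence, $n\ge0$, and $a\in\mathbb A$,*
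$$2\widehat\gamma_n=\sum_{i\le n}\ln d_i,\tag{6}$$
$$\lambda\big(f(a)-\mu_n(a)\big)^2\le\sigma_n^2(a)\left[\lambda B^2+\sum_{i\le n}\big(z_i-f(\bar a_i)\big)^2-\sum_{i\le n}\frac{\big(z_i-\mu_{i-1}(\bar a_i)\big)^2}{d_i}\right].\tag{7}$$

The bracket does not depend on $a$, so one scalar estimate covers all actions. We obtain that estimate by comparing both sums with the squared loss of the forecasts $(1-s_i)\mu_{i-1}(\bar a_i)+s_i/2$.

**Proposition 1** (Anytime interventional coverage). *Under Assumption 4 and equation 2, with probability at least $1-\delta_I$, for all $n\ge0$ and $a\in\mathbb A$,*
$$\big(f(a)-\mu_n(a)\big)^2\le\left(B^2+\frac{\sum_{i\le n}s_i+2\ln(1/\delta_I)}{4\lambda}\right)\sigma_n^2(a)\le\beta_{n+1}\,\sigma_n^2(a).\tag{8}$$

### 3.3 Theoretical guarantees

**Theorem 1** (Decision certificate; Theorem 2 of Anonymous, 2027). *Suppose Assumptions 1–4 and equation 1 hold, and let $\delta_O+\delta_I\le\delta$. For any acquisition rule and batch sizes, with probability at least $1-\delta$,*
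$$f(\widehat a_t)-f(a^\star)\le\widetilde R_t\qquad\text{for all }t\ge0.$$
*On this event, $\widehat a_t$ is $\epsilon$-optimal whenever $\widetilde R_t\le\epsilon$.*

**Regret localization.** Take a finite nonempty grid $\mathbb A_h\subseteq\mathbb A$, a minimizer $a_h^\star$ of $f$ on it, and $\tau_h=f(a_h^\star)-f(a^\star)$. The grid actions that survive observational pruning form the set
$$\mathcal C_{O,h}=\Big\{a\in\mathbb A_h: L^O(a)\le\min_{a'\in\mathbb A_h}U^O(a')\Big\}.$$
Let $\gamma_T(\mathcal C_{O,h};\kappa)$ be the largest value of $\widehat\gamma_T$ over sequences of $T$ actions from this set, with repetition allowed. Let $\overline\beta_{T,h}$ be the coefficient in equation 4 with $\widehat\gamma_n$ replaced by $\gamma_{T-1}(\mathcal C_{O,h};\kappa)$.

**Theorem 2** (Localized simple regret; Theorem 3 of Anonymous, 2027). *Suppose Assumptions 1–4 and equation 1 hold, and let $T\ge1$. For $1\le t\le T$, let $m_t=1$ and $a_t\in\arg\min_{a\in\mathbb A_h}L_{t-1}(a)$, continuing this rule past stopping if necessary. Put $q_t=\sqrt{\beta_t}\,\sigma_{t-1}(a_t)$, choose $\widehat t\in\arg\min_{1\le t\le T}q_t$, and set $a_T^{\rm rec}=a_{\widehat t}$. With probability at least $1-\delta_O-\delta_I$,*
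$$f(a_T^{\rm rec})-f(a^\star)\le C_\lambda\sqrt{\frac{\overline\beta_{T,h}\,\gamma_T(\mathcal C_{O,h};\kappa)}{T}}+\tau_h,\qquad C_\lambda=2\sqrt{\frac{2}{\ln(1+\lambda^{-1})}}.$$

Appendix B proves all four statements.

## CONCLUSION AND FUTURE WORK

The PAG-CBO guarantees follow from one orthogonalization and one scalar supermartingale. The probabilistic saving comes from using Assumption 2 directly, whereas the self-normalized argument retains only its consequence that the noise is sub-Gaussian. That argument also covers unbounded sub-Gaussian noise, which lies outside the PAG-CBO theorems and is not treated here. Whether the smaller coefficient in equation 8 saves many interventions in practice remains to be tested.

## AI USE STATEMENT

This note was written by an AI system. Its proofs have not been machine-checked.

## A RELATED WORK

**Proofs by Gaussian integration.** Abbasi-Yadkori et al. (2011) prove the finite-dimensional band by the method of mixtures. Its kernel versions use Gaussian measures on Hilbert space (Abbasi-Yadkori, 2012), a double mixture (Chowdhury & Gopalan, 2017), or truncation and a limit (Whitehouse et al., 2023). Flynn & Reeb (2025) mix over forecasts and maximize over the resulting confidence set. In our setting their analytic coefficient is $B^2+(\widehat\gamma_n+\ln(1/\delta_I))/(2\lambda)$, which lies between the two in equation 8. Our description of the proof in Anonymous (2027) follows its main text, as its appendices were not available to us.

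Maran & Szepesvári (2026, Lemma C.2) need only a scalar auxiliary Gaussian at each step. They track $\langle S_n,V_n^{-1}S_n\rangle$, where $S_n$ is the noise-weighted sum of features and $V_n$ is the regularized covariance operator. The table compares that route, completed by the usual conversion to equation 3, with Appendix B. Both use Hoeffding's lemma and Ville's inequality when applied to PAG-CBO.

| Task | One-step self-normalized proof | Appendix B |
|---|---|---|
| Reach $\mu_n$ and $\sigma_n$ | Identities relating $V_n^{-1}$ to $(K_n+\lambda I)^{-1}$ | Gram–Schmidt residuals |
| Bound the pointwise error | Separate bias and noise estimates | Bessel's inequality for those residuals |
| Obtain a sum over time | Rank-one inverse update | Already in the same inequality |
| Identify $\widehat\gamma_n$ | Determinant update and Sylvester's identity | Lengths of the same residuals |
| Handle the squared noise | Auxiliary Gaussian, exchange of expectations, and Gaussian integration | Convexity of the square |

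**Proofs by forecasting.** Avoiding mixtures is not itself new. Dani et al. (2008) do so for bounded linear bandits using Freedman's inequality, with a larger radius. The comparison in equation 10 is standard in online-to-confidence-set conversions (Abbasi-Yadkori et al., 2012; Kirschner et al., 2025; Clerico et al., 2025). Our forecast is the Vovk–Azoury–Warmuth forecast (Vovk, 2001; Azoury & Warmuth, 2001) in kernel form (Gammerman et al., 2004), shrunk toward $1/2$ in place of $0$.

Two works are especially close in strategy. Clerico et al. (2025, Section 1) outline the comparison with this forecaster, but move to probabilistic forecasts because it loses a logarithm for Gaussian outcomes. Chen et al. (2026, Section 5) derive a self-normalized inequality in $\mathbb R^d$ from a regression regret bound and an exponential supermartingale. Our proof reaches the pointwise kernel band without a separate regret theorem or confidence ellipsoid.

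**The deterministic lemma.** The parts of Lemma 1 are known. Ridge regression is interpolation in an enlarged space (see Kanagawa et al., 2018). Equation 7 amounts to the hypercircle inequality of Golomb & Weinberger (1959) in that space, combined with the online loss identity of Zhdanov & Kalnishkan (2010). Equation 6 and the variance summation in Appendix B.4 appear in Srinivas et al. (2010). The certificate and its localization are due to Anonymous (2027), and we deduce them from coverage in the usual way. Our contribution is to obtain the deterministic facts in one computation and join them to equation 10 through midpoint shrinkage. None of them is assumed below.

## B PROOFS

We use two classical scalar inequalities.

- **Hoeffding's lemma** (Hoeffding, 1963). If $Z\in[0,1]$ has mean $p$, then $\mathbb E\exp\{\theta(Z-p)-\theta^2/8\}\le1$ for every real $\theta$.
- **Ville's inequality** (Ville, 1939). If $(M_n)$ is a nonnegative supermartingale with $M_0=1$, then $\Pr(\exists n: M_n\ge1/\delta)\le\delta$ for every $\delta\in(0,1)$.

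### B.1 Proof of Lemma 1

Put $(b_1,\dots,b_{n+1})=(\bar a_1,\dots,\bar a_n,a)$. Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, and let $e_{n+1}=0$. In $\mathcal H\oplus\mathbb R^n$, define
$$v_i=\big(\kappa(b_i,\cdot)/\sqrt\lambda,\ e_i\big)\quad(i\le n+1),\qquad w=\Big(\sqrt\lambda\,f,\ \big(z_j-f(\bar a_j)\big)_{j\le n}\Big).$$
The reproducing property gives $\langle v_i,w\rangle=z_i$ for $i\le n$, and $\langle v_{n+1},w\rangle=f(a)$.

Apply Gram–Schmidt, without normalizing, to $v_1,\dots,v_{n+1}$. The predecessors of $v_i$ have Gram matrix $I+\lambda^{-1}K_{i-1}$, and their inner products with $v_i$ form the vector $\lambda^{-1}k_{i-1}(b_i)$. The orthogonal residuals are therefore
$$r_i=v_i-\sum_{j<i}\alpha_{ij}v_j,\qquad (\alpha_{ij})_{j<i}=(K_{i-1}+\lambda I)^{-1}k_{i-1}(b_i).$$
By equation 3,
$$\|r_i\|^2=\langle r_i,v_i\rangle=\|e_i\|^2+\lambda^{-1}\sigma_{i-1}^2(b_i),\qquad \langle r_i,w\rangle=\langle v_i,w\rangle-\mu_{i-1}(b_i).\tag{9}$$

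Thus $\|r_i\|^2=d_i$ for $i\le n$. Gram–Schmidt is a unit triangular change of vectors, so it preserves the Gram determinant. Hence $\det(I+\lambda^{-1}K_n)=\prod_{i\le n}d_i$, which is equation 6.

If $\sigma_n(a)>0$, Bessel's inequality $\sum_{i\le n+1}\langle r_i,w\rangle^2/\|r_i\|^2\le\|w\|^2$ reads
$$\sum_{i\le n}\frac{\big(z_i-\mu_{i-1}(\bar a_i)\big)^2}{d_i}+\frac{\lambda\big(f(a)-\mu_n(a)\big)^2}{\sigma_n^2(a)}\le\lambda\|f\|_{\mathcal H}^2+\sum_{i\le n}\big(z_i-f(\bar a_i)\big)^2.$$
This gives equation 7. If $\sigma_n(a)=0$, then equation 9 gives $r_{n+1}=0$ and $f(a)=\mu_n(a)$, so both sides of equation 7 vanish. ∎

### B.2 Proof of Proposition 1

The forecast $c_i=(1-s_i)\mu_{i-1}(\bar a_i)+s_i/2$ is $\mathcal F_{i-1}$-measurable, and so is $\theta_i=4(c_i-f(\bar a_i))$. Expanding the squares gives
$$2\Big[\big(z_i-f(\bar a_i)\big)^2-(z_i-c_i)^2\Big]=\theta_i\big(z_i-f(\bar a_i)\big)-\theta_i^2/8.$$
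By equation 2 and Hoeffding's lemma, the exponential of this quantity has conditional mean at most one. The running product of these exponentials is therefore a nonnegative supermartingale starting at one. By Ville's inequality, with probability at least $1-\delta_I$,
$$\sum_{i\le n}\big(z_i-f(\bar a_i)\big)^2\le\sum_{i\le n}(z_i-c_i)^2+\tfrac12\ln(1/\delta_I)\qquad\text{for all }n\ge0.\tag{10}$$

Convexity of the square and $|z_i-\frac12|\le\frac12$ give
$$(z_i-c_i)^2\le(1-s_i)\big(z_i-\mu_{i-1}(\bar a_i)\big)^2+s_i\big(z_i-\tfrac12\big)^2\le\frac{\big(z_i-\mu_{i-1}(\bar a_i)\big)^2}{d_i}+\frac{s_i}{4}.\tag{11}$$
By equations 10 and 11, the bracket in equation 7 is at most $\lambda B^2+\frac14\sum_{i\le n}s_i+\frac12\ln(1/\delta_I)$. This proves the first inequality in equation 8.

Finally, $s_i=1-1/d_i\le\ln d_i$, so equation 6 gives $\sum_{i\le n}s_i\le2\widehat\gamma_n$. The first coefficient in equation 8 is thus at most $B^2+(\widehat\gamma_n+\ln(1/\delta_I))/(2\lambda)$, which is less than $\beta_{n+1}$. ∎

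### B.3 Proof of Theorem 1

The events of Assumption 3 and Proposition 1 hold together with probability at least $1-\delta_O-\delta_I$. On this joint event, $f(a)$ lies in the observational interval and in every kernel interval. No intersection in equation 5 is then empty, and
$$L^O\le L_t\le f\le U_t\le U^O\quad\text{on }\mathbb A,\text{ for all }t\ge0.\tag{12}$$
Hence $f(\widehat a_t)-f(a^\star)\le U_t(\widehat a_t)-L_t(a^\star)\le\widetilde R_t$. By equation 1, $f(a^\star)$ is also the optimal value over $\mathbb A_0$. ∎

### B.4 Proof of Theorem 2

Work on the same joint event, noting that now $\bar a_t=a_t$ and $N_t=t$. For every $a'\in\mathbb A_h$, the selection rule and equation 12 give
$$L^O(a_t)\le L_{t-1}(a_t)\le L_{t-1}(a')\le f(a')\le U^O(a').\tag{13}$$
Thus every query lies in $\mathcal C_{O,h}$. Since $\widehat\gamma_n$ is nondecreasing by equation 6, we have $\beta_t\le\overline\beta_{T,h}$ for $t\le T$. We also have $\widehat\gamma_T\le\gamma_T(\mathcal C_{O,h};\kappa)$.

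For $t\ge2$, equations 8, 5, and 13 give, in that order,
$$f(a_t)\le\mu_{t-1}(a_t)+q_t\le L_{t-1}(a_t)+2q_t\le f(a_h^\star)+2q_t.$$
For $t=1$ the middle step is unavailable, because $L_0$ omits the kernel band. The conclusion still holds, since $f(a_1)\le q_1$ by equation 8 and $f(a_h^\star)\ge0$. Therefore
$$f(a_T^{\rm rec})-f(a^\star)\le2q_{\widehat t}+\tau_h.\tag{14}$$

Concavity gives $x\ln(1+\lambda^{-1})\le\ln(1+x/\lambda)$ for $x\in[0,1]$. Taking $x=\sigma_{t-1}^2(a_t)\le\kappa(a_t,a_t)\le1$ and using equation 6, we obtain
$$Tq_{\widehat t}^2\le\sum_{t\le T}q_t^2\le\frac{\overline\beta_{T,h}}{\ln(1+\lambda^{-1})}\sum_{t\le T}\ln d_t\le\frac{2\,\overline\beta_{T,h}\,\gamma_T(\mathcal C_{O,h};\kappa)}{\ln(1+\lambda^{-1})}.$$
Substituting this bound on $q_{\widehat t}$ into equation 14 proves the theorem. ∎
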